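# A continuously differentiable reformulation characterizing all solutions of player convex generalized Nash equilibrium problems under a weak Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Dreves and Kanzow reformulated jointly convex generalized Nash equilibrium problems (GNEPs) as unconstrained optimization problems whose minima are all the equilibria. Their objective function is piecewise continuously differentiable under a Slater condition and the constant rank constraint qualification. For every player convex GNEP with twice continuously differentiable data, we construct an objective function in the original variables which is continuously differentiable without any constraint qualification. Its evaluation requires linear programs and at most $m+1$ strongly convex subproblems for a player with $m$ constraints. Its zeros are exactly the equilibria under a weak Slater condition, which holds automatically if each constraint is linear with constant coefficients, or strictly convex, in the player's own variable. For $C^3$ data, its gradient is semismooth. In the jointly convex case, it agrees up to constant factors with the function of Dreves and Kanzow near every solution satisfying the Slater and constant rank conditions. An example shows that a function with this last property cannot be twice differentiable in general.

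**Keywords** Generalized Nash equilibrium problem · Player convex · Optimization reformulation · Continuous differentiability · $SC^1$ function · Regularized distance · Error bound

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with players $\nu=1,\dots,N$. Player $\nu$ chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of the vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ in order to solve

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu(x^{-\nu}):=\{y\mid g^\nu(y,x^{-\nu})\le 0\},\tag{1}$$

where $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$. Put $\Omega(x):=\prod_\nu X_\nu(x^{-\nu})$. A vector $x^*$ is a *solution* if, for every $\nu$, the block $x^{*,\nu}$ solves (1) with $x^{-\nu}=x^{*,-\nu}$. We write $S$ for the set of solutions. The following assumption is in force throughout.

**Assumption 1.1** All functions $\theta_\nu$ and $g_i^\nu$ are twice continuously differentiable on $\mathbb R^n$ and convex with respect to $x^\nu$.

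Such a GNEP is called *player convex*. It is *jointly convex* if $g^1=\dots=g^N=g$, the components of $g$ are convex in $x$, and $X:=\{x\mid g(x)\le0\}$ is nonempty.

For jointly convex GNEPs, Dreves and Kanzow [6] introduced a nonnegative function $\bar V_{\alpha\beta}$ on $\mathbb R^n$ whose zero set is all of $S$, and not just the set of normalized equilibria. This function can be discontinuous. Their main result [6, Corollary 4.5] is that it is piecewise continuously differentiable ($PC^1$) under a Slater condition and a constant rank constraint qualification (CRCQ).

Dreves, Kanzow and Stein [7] extended this approach to player convex problems, again with $PC^1$ objective functions. Harms, Kanzow and Stein [15] proved that, apart from exceptional cases, the local minimizers of the constrained version are points of differentiability. The recent improvement function approach of Schwarze and Stein [20] describes a superset of $S$, equal to $S$ under suitable assumptions, and is designed for branch-and-bound methods.

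Differentiable reformulations are known in other variables. The closest one is due to Harms, Hoheisel and Kanzow [14]. For a class of games in which the regularized gap function is a difference of convex functions, they obtain a continuously differentiable unconstrained problem, which is a dual problem.

One can also apply a merit function to the players' KKT systems, as in [5] and, with a nonsmooth function, in [4]. The multipliers then become additional unknowns, and bounded level sets are difficult to obtain, as noted in [6]. The classical smooth multiplier estimates [11] would remove these unknowns, but they require linearly independent active gradients.

Here we construct a function $\Phi$ of $x$ alone with the following properties.

- $\Phi$ is continuously differentiable on $\mathbb R^n$ for every game satisfying Assumption 1.1. For $C^3$ data, $\nabla\Phi$ is locally Lipschitz and semismooth (Theorem 3.3).
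- $\Phi$ is nonnegative and vanishes on $S$. Every zero at which a weak Slater condition holds belongs to $S$ (Theorem 2.6). This condition is implied by the Slater condition of [6], and it always holds for linear constraints (Corollary 2.7).
- In the jointly convex case, $\Phi$ and $\bar V_{\alpha\beta}$ bound each other up to constants near every solution satisfying the Slater condition and Janin's CRCQ (Theorem 4.4).

Thus $PC^1$ improves to $C^1$, joint convexity and the CRCQ are no longer needed, and a weaker Slater condition is used only to identify the zeros. Some such condition is unavoidable, because $S$ need not be closed.

Our function is a regularized squared distance from each player's gradients and constraint values to the set where the Fritz John conditions hold. Regularized distances to arbitrary closed sets are classical [21, Chap. VI], but their construction uses an infinite Whitney decomposition. Our contribution is a finite formula with at most $m_\nu+1$ strongly convex subproblems for player $\nu$. It combines $\varepsilon$-active index sets, which go back to Zoutendijk [23], with a logarithmic barrier problem of the type that occurs in diagonal matrix scaling [17].

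Section 2 contains the reformulation, and Sect. 3 its smoothness properties. Section 4 compares it with $\bar V_{\alpha\beta}$. Section 5 shows in which respects it cannot be improved, and Sect. 6 contains some final remarks.

*Notation:* $\|\cdot\|$ is the Euclidean (or Hermitian) norm, or the induced operator norm. We write $[m]:=\{1,\dots,m\}$, $c_I:=(c_i)_{i\in I}$, $\mathbf 1$ for the vector of ones, $D^hf$ for the $h$-th derivative of $f$, and $P_X$ for the projection onto $X$. Empty products equal one, and $\operatorname{cone}\emptyset=\{0\}$. A function is $SC^1$ if it is continuously differentiable with a locally Lipschitz, semismooth gradient.

## 2 Unconstrained optimization reformulation

We begin with a single player. Fix $\ell\ge1$, $m\ge0$, a set $L\subseteq[m]$ and vectors $b_j\in\mathbb R^\ell$ for $j\in L$. Consider programs

$$\min_y f_0(y)\quad\text{s.t.}\quad f_i(y)\le0\quad(i\in[m])\tag{2}$$

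with convex $C^1$ functions on $\mathbb R^\ell$ such that $\nabla f_j\equiv b_j$ for $j\in L$. We say that (2) satisfies the *weak Slater condition* if its feasible set is a singleton or contains a point $\hat y$ with $f_i(\hat y)<0$ for all $i\in[m]\setminus L$.

Put
$$\kappa:=m+1,\qquad K:=\{0\}\cup([m]\setminus L),\qquad U:=(\mathbb R^\ell)^K\times\mathbb R^m .$$
For $u=(a,c)\in U$ we use the conventions $a_j:=b_j$ $(j\in L)$ and $c_0:=0$, and we set
$$\|u\|_\infty:=\max\{\|a_i\|,\ |c_j|\mid i\in K,\ j\in[m]\}.$$
The *data* of (2) at $y$ is the point $u$ with $a_i=\nabla f_i(y)$ $(i\in K)$ and $c_i=f_i(y)$ $(i\in[m])$. Let $Z$ be the set of all $u\in U$ with $c\le0$ for which there are $\mu_0,\dots,\mu_m\ge0$ with

$$\sum_{i=0}^m\mu_ia_i=0,\qquad\sum_{i\in K}\mu_i=1,\qquad\mu_ic_i=0\quad(i\in[m]).\tag{3}$$

These are the Fritz John conditions, with the linear constraints left out of the normalization.

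We will use a simple duality formula. Given finite families $v=(v_i)_{i\in P}$, $P\ne\emptyset$, and $(b_j)_{j\in J}$ in a Euclidean space, let $\delta(v)$ be the distance of the origin from the polyhedron $\operatorname{conv}\{v_i\}+\operatorname{cone}\{b_j\}$. With $Q:=\{d\mid b_j^Td\ge0\ (j\in J)\}$, we have

$$\delta(v)=\max\Big\{\min_{i\in P}v_i^Td\ \Big|\ d\in Q,\ \|d\|\le1\Big\}.\tag{4}$$

The Cauchy–Schwarz inequality gives "$\ge$". Equality is attained at the normalized least-norm element of the polyhedron if $\delta(v)>0$, and at $d=0$ otherwise.

For $I\subseteq[m]$ put $K_I:=K\cap(I\cup\{0\})$, and let $\delta_I(a)$ be this distance for the families $(a_i)_{i\in K_I}$ and $(b_j)_{j\in L\cap I}$. The function $\delta_I$ is continuous, and

$$Z=\bigcup_{I\subseteq[m]}\{u\mid c\le0,\ c_I=0,\ \delta_I(a)=0\}.$$

Hence $Z$ is closed, and it contains the origin. The next lemma is standard.

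**Lemma 2.1** *Let $u$ be the data of* (2) *at $y$.*

(a) *If $y$ solves* (2), *then $u\in Z$.*

(b) *If $u\in Z$ and the weak Slater condition holds, then $y$ solves* (2).

*Proof* (a) Let $I$ be the set of active constraints, and suppose that $\delta_I(a)>0$. By (4), there is a $d$ with $a_i^Td>0$ for $i\in K_I$ and $b_j^Td\ge0$ for $j\in L\cap I$. For small $t>0$, the point $y-td$ is feasible and has a smaller objective value, a contradiction.

(b) Since $y$ is feasible, the singleton case is trivial. Otherwise take $\mu$ from (3). Then $y$ minimizes the convex function $\sum_{i=0}^m\mu_if_i$. If $\mu_0=0$, this yields
$$0=\sum_{i\ge1}\mu_if_i(y)\le\sum_{i\ge1}\mu_if_i(\hat y)<0,$$
which is impossible. So $\mu_0>0$, and $y$ is a KKT point of a convex program. □

Next we estimate the distance from $Z$. Define
$$\Delta(u):=\min_{u'\in Z}\|u-u'\|_\infty,\qquad\tau_I(u):=\max\{\delta_I(a),\ |c_i|\ (i\in I)\},\qquad I(t):=\{i\in[m]\mid c_i\ge-t\}.$$

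**Lemma 2.2** *Let $u\in U$.*

(a) *If $I\subseteq[m]$ and $c_j\le0$ for all $j\in[m]\setminus I$, then $\Delta(u)\le\tau_I(u)$.*

(b) *If $t\ge\Delta(u)$, then $\tau_{I(t)}(u)\le t$.*

*Proof* (a) Subtract from every $a_i$, $i\in K$, the least-norm element of the polyhedron defining $\delta_I(a)$, and replace $c_I$ by zero. The resulting point lies in $Z$ and has distance $\tau_I(u)$ from $u$.

(b) Choose $u'=(a',c')\in Z$ with $\|u-u'\|_\infty\le t$, and let $\mu$ satisfy (3) for $u'$. If $i\in[m]$ and $\mu_i>0$, then $c_i'=0$ and hence $i\in I(t)$. Therefore
$$\delta_{I(t)}(a)\le\Big\|\sum_{i=0}^m\mu_ia_i\Big\|=\Big\|\sum_{i\in K}\mu_i(a_i-a_i')\Big\|\le t .$$
Moreover, $-t\le c_i\le c_i'+t\le t$ for $i\in I(t)$. □

The function $\Delta^2$ is nonsmooth for two reasons: the distances $\delta_I$ are nonsmooth, and the relevant index set changes with $u$. We deal with the first difficulty by means of a barrier problem. In the setting of (4), define
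$$J^+:=\{j\in J\mid b_j^Td>0\text{ for some }d\in Q\},\qquad H:=\{d\mid b_j^Td=0\ (j\in J\setminus J^+)\},$$
and $k:=|P|+|J^+|$. These objects do not depend on $v$, and $Q\subseteq H$. Adding up suitable elements of $Q$ gives a $d^\circ\in Q$ with $b_j^Td^\circ>0$ for all $j\in J^+$. For $\delta(v)>0$, consider

$$\min_{d\in H}\ \frac12\|d\|^2-\sum_{i\in P}\log(v_i^Td)-\sum_{j\in J^+}\log(b_j^Td).\tag{5}$$

The domain of this problem is a subset of $Q$. It is nonempty, since it contains the sum of a maximizer in (4) and a small positive multiple of $d^\circ$. The objective is strongly convex and tends to infinity at the boundary of its domain, so there is a unique solution $d^*$. We put

$$\mu_i:=\frac1{v_i^Td^*}\ \ (i\in P),\qquad\mu_j:=\frac1{b_j^Td^*}\ \ (j\in J^+),\qquad r(v):=\Big(\sum_{i\in P}\mu_i\Big)^{-1}.$$

If $\delta(v)=0$, we put $r(v):=0$.

**Lemma 2.3** *We have $\delta(v)/\sqrt k\le r(v)\le\sqrt k\,\delta(v)$. If $\delta(v)>0$, then $\|d^*\|=\sqrt k$.*

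*Proof* Let $\delta(v)>0$, and let $\Pi$ be the orthogonal projection onto $H$. The optimality condition of (5) is

$$d^*=\Pi\Big(\sum_{i\in P}\mu_iv_i+\sum_{j\in J^+}\mu_jb_j\Big).\tag{6}$$

Multiplying by $d^*$ gives $\|d^*\|^2=k$. Since $v_i^Td^*\ge r(v)$ for all $i\in P$, inserting $d^*/\sqrt k$ into (4) shows that $\delta(v)\ge r(v)/\sqrt k$. Multiplying (6) by a maximizer $d$ of (4) gives $\sqrt k\ge d^Td^*\ge\delta(v)/r(v)$. □

For $I\subseteq[m]$, let $r_I(u)$ be the value of $r$ for the families
$$\big((a_i,c_I)\big)_{i\in K_I}\quad\text{and}\quad\big((b_j,0)\big)_{j\in L\cap I}\quad\text{in }\mathbb R^\ell\times\mathbb R^I .$$
Here $k\le\kappa$, and the corresponding distance is $(\delta_I(a)^2+\|c_I\|^2)^{1/2}$. Lemma 2.3 therefore implies

$$\tau_I(u)/\sqrt\kappa\le r_I(u)\le\kappa\,\tau_I(u).\tag{7}$$

To deal with the changing index sets, we call $I\subseteq[m]$ *admissible* at $u$ if

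$$c_i>c_j\quad\text{for all }i\in I\cup\{0\}\text{ and }j\in[m]\setminus I.\tag{8}$$

Any two admissible sets are nested. Hence there are at most $\kappa$ of them, and they are found by sorting $c$. If (8) holds with "$\ge$" in place of "$>$", we call $I$ *weakly admissible*. Lemma 2.2(a) and (7) show that

$$r_I(u)\ge\Delta(u)/\sqrt\kappa\quad\text{for every weakly admissible }I.\tag{9}$$

Finally, let $\chi(t):=\phi(t)/(\phi(t)+\phi(1-t))$, where $\phi(t):=\exp(-1/t)$ for $t>0$ and $\phi(t):=0$ otherwise. This is a $C^\infty$ function with values in $[0,1]$, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$.

**Definition 2.4** For $u\in Z$ let $\psi(u):=0$. For $u\notin Z$ let $\psi(u):=1/G(u)$, where

$$G(u):=\sum_{I\text{ admissible at }u}\frac1{r_I(u)^2}\prod_{i\in I\cup\{0\}}\ \prod_{j\in[m]\setminus I}\chi\Big(\frac{2\kappa^2(c_i-c_j)}{r_I(u)}\Big).\tag{10}$$

An evaluation of $\psi$ thus requires at most $m+1$ problems of the form (5). The test $u\in Z$, the sets $J^+$ and feasible starting points for (5) can be obtained from linear programs.

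**Lemma 2.5** *The function $\psi$ is well defined, and*
$$\kappa^{-2}\Delta(u)^2\le\psi(u)\le4\kappa^2\Delta(u)^2\qquad\text{for all }u\in U.$$

*Proof* Let $\Delta:=\Delta(u)>0$. By (9), each of the at most $\kappa$ terms in (10) is defined and is bounded by $\kappa/\Delta^2$. Hence $G(u)\le\kappa^2/\Delta^2$.

For the opposite bound, put $t_h:=(1+h/\kappa)\Delta$. Among the $m+1$ disjoint intervals $[-t_{h+1},-t_h)$, $h=0,\dots,m$, there is one that contains none of $c_1,\dots,c_m$. Take $I:=I(t_h)$ for this $h$. Then $c_i-c_j>\Delta/\kappa$ for all pairs $(i,j)$ in (8), so $I$ is admissible. Lemma 2.2(b) and (7) give $r_I(u)\le\kappa t_h\le2\kappa\Delta$. All factors $\chi(\cdot)$ belonging to $I$ are therefore equal to one, and $G(u)\ge(2\kappa\Delta)^{-2}$. □

We now return to the game. Let $L_\nu$ be the set of all $i\in[m_\nu]$ for which $\nabla_{x^\nu}g_i^\nu$ is constant on $\mathbb R^n$. It includes the constraints that do not involve $x^\nu$. Let $Z_\nu,\Delta_\nu,\psi_\nu$ be the objects defined above for $\ell=n_\nu$, $m=m_\nu$, $L=L_\nu$ and these constant gradients. The data of player $\nu$ at $x$ is
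$$u^\nu(x):=\Big(\nabla_{x^\nu}\theta_\nu(x),\ \big(\nabla_{x^\nu}g_i^\nu(x)\big)_{i\notin L_\nu},\ g^\nu(x)\Big).$$
Our reformulation is

$$\min_{x\in\mathbb R^n}\ \Phi(x):=\sum_{\nu=1}^N\psi_\nu\big(u^\nu(x)\big).\tag{11}$$

We say that the weak Slater condition holds *at $x$* if it holds for each of the problems (1) with the given $x^{-\nu}$.

**Theorem 2.6** *Under Assumption* 1.1, *the following statements hold.*

(a) *$\Phi\ge0$ on $\mathbb R^n$, and $\Phi=0$ on $S$.*

(b) *If $\Phi(x^*)=0$, then $x^*\in\Omega(x^*)$. If, in addition, the weak Slater condition holds at $x^*$, then $x^*\in S$.*

(c) *If the GNEP is jointly convex and $X$ is bounded, then all level sets of $\Phi$ are bounded.*

*Proof* By Lemma 2.5, $\Phi$ is nonnegative, and $\Phi(x)=0$ if and only if $u^\nu(x)\in Z_\nu$ for all $\nu$. So (a) and (b) follow from Lemma 2.1. For (c), note that $g_i(x)\le\Delta_1(u^1(x))\le(m_1+1)\sqrt{\Phi(x)}$ for all $i$. The convex function $\max_ig_i$ has the nonempty bounded level set $X$, so all its level sets are bounded. □

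**Corollary 2.7** *Suppose that Assumption* 1.1 *holds and that $g_i^\nu$ is strictly convex in $x^\nu$ for all $\nu$ and all $i\notin L_\nu$. Then $S=\{x\mid\Phi(x)=0\}$. In particular, this is true if all constraints are linear.*

*Proof* If $\Phi(x)=0$, then $X_\nu(x^{-\nu})\neq\emptyset$. If this set contains two different points, their midpoint satisfies all constraints outside $L_\nu$ strictly. Hence the weak Slater condition holds at $x$. □

## 3 Smoothness properties of the reformulation

The analysis has two parts.

- Away from $Z$, the $h$-th derivative of $\psi$ is bounded by a multiple of $\Delta^{2-h}$.
- These bounds imply that $\nabla\psi$ exists and is Lipschitz continuous on all of $U$.

The main point is that the bounds do not deteriorate when gradients become linearly dependent. This rests on the following lemma, in which the vectors $b_j$ are fixed.

**Lemma 3.1** *The set $\{v\mid\delta(v)>0\}$ is open, and $r$ is real analytic on it. For every $h\ge0$ there is a constant $C_h$, depending only on $h$ and $k$, such that*
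$$\|D^hr(v)\|\le C_h\,r(v)^{1-h}\qquad\text{whenever }\delta(v)>0.$$

*Proof* Fix $v$ with $\delta(v)>0$, and let $d^*$ and $\mu$ be as in (6). We identify $H$ with $\mathbb R^{\dim H}$ through an orthonormal basis.

*Step 1: Rescaling of the optimality conditions.* Let $B$ be the matrix with the $k$ columns $\mu_i\Pi v_i$ $(i\in P)$ and $\mu_j\Pi b_j$ $(j\in J^+)$. Then
$$d^*=B\mathbf 1,\qquad B^Td^*=\mathbf 1 .$$
For a perturbation $e=(e_i)_{i\in P}$ of $v$, let $F$ have the columns $\mu_i\Pi e_i$ $(i\in P)$ and $0$ $(j\in J^+)$. Since $\mu_i\le1/r(v)$ for $i\in P$, we have $\|F\|\le\|e\|/r(v)$.

Consider the following system in $w=(\eta,\zeta)$, where quotients and squares are taken componentwise:

$$d^*+\eta=(B+F)(\mathbf 1+\zeta),\qquad(B+F)^T(d^*+\eta)=\frac{\mathbf 1}{\mathbf 1+\zeta}.\tag{12}$$

Suppose that $e$ is real and that $w$ is a real solution with $\mathbf 1+\zeta>0$. Then $d^*+\eta$ lies in the domain of (5) for $v+e$, so $\delta(v+e)>0$ by (4). It also satisfies (6) for $v+e$, with the multipliers $\mu_i(1+\zeta_i)$. Hence

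$$r(v+e)=\Big(\sum_{i\in P}\mu_i(1+\zeta_i)\Big)^{-1}.\tag{13}$$

System (12) is equivalent to $\mathcal Mw=R(F,w)$, where

$$\mathcal M:=\begin{pmatrix}\mathrm{Id}&-B\\B^T&\mathrm{Id}\end{pmatrix},\qquad R(F,w):=\begin{pmatrix}F(\mathbf 1+\zeta)\\[2pt] \dfrac{\zeta^2}{\mathbf 1+\zeta}-F^T(d^*+\eta)\end{pmatrix}.$$

The matrix $\mathcal M$ is the identity plus a real skew-symmetric matrix. Therefore $\|\mathcal M^{-1}\|\le1$, regardless of the size and the rank of $B$.

*Step 2: A uniform contraction.* We now admit complex $e$ and $w$, with transposes taken without conjugation. Let

$$\|e\|<\frac{r(v)}{12\sqrt k},\qquad\|w\|\le\frac14 .\tag{14}$$

Then $\|F\|\le1/(12\sqrt k)$. Using $\|\mathbf 1\|=\|d^*\|=\sqrt k$ and $|\zeta_i/(1+\zeta_i)|\le1/3$, we obtain
$$\|R(F,w)\|\le\sqrt{2k}\,\|F\|+\frac14\|F\|+\frac1{12}\le\frac{\sqrt2}{12}+\frac1{48}+\frac1{12}<\frac14 .$$
The derivative of $t\mapsto t^2/(1+t)$ is $1-(1+t)^{-2}$. For $|t|\le1/4$, its modulus is at most $(3/4)^{-2}-1=7/9$. Hence $R(F,\cdot)$ has Lipschitz constant at most $1/12+7/9<1$ on the ball $\|w\|\le1/4$.

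It follows that $w\mapsto\mathcal M^{-1}R(F,w)$ is a contraction of this ball into itself, uniformly in $e$. The iterates starting at $w=0$ are holomorphic in $e$, real for real $e$, and uniformly convergent. So the fixed point $w(e)$ is holomorphic, and it is real for real $e$.

*Step 3: Cauchy estimates.* Since $|\zeta_i(e)|\le1/4$, the sum in (13) has real part at least $3/(4r(v))$. Thus $e\mapsto r(v+e)$ extends to a holomorphic function on the ball for $e$ given in (14), with modulus at most $4r(v)/3$. Cauchy's estimates on complex lines give
$$|D^hr(v)[e,\dots,e]|\le\tfrac43\,h!\,(12\sqrt k)^h\,r(v)^{1-h}\,\|e\|^h ,$$
and polarization completes the proof. □

Differentiating (12) and (13) at $e=0$ shows that $\nabla r(v)$ can be computed from one linear system with the matrix $\mathcal M^T$. We next pass from $r$ to $\psi$.

**Lemma 3.2** *The function $\psi$ is $C^\infty$ on $U\setminus Z$. For all $q>0$ and $h\ge0$, there is a constant $C$, depending only on $q$, $h$ and $m$, such that*
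$$\|D^h(\psi^q)(u)\|\le C\,\Delta(u)^{2q-h}\qquad\text{for all }u\notin Z.\tag{15}$$

*Proof* Fix $u\notin Z$. We say that a function $f$, smooth near $u$, has *order $\gamma$ at scale $s>0$* if $\|D^hf(u)\|\le C_hs^{\gamma-h}$ for all $h\ge0$. Here the constants may depend only on $h$, $m$ and the exponents involved. The product and chain rules give three facts:

1. Orders add under multiplication.
2. If $f$ has order $\gamma$ and $f(u)\ge s^\gamma/C_0$, then $f^q$ has order $q\gamma$ for each real $q$.
3. If $f$ has order $0$, then so has $\chi\circ f$.

Write $G=\sum_{I\subseteq[m]}T_I$, where $T_I$ is the term in (10) at points where $I$ is admissible, and zero elsewhere. If $I$ is not weakly admissible at $u$, then $T_I$ vanishes near $u$.

Let $I$ be weakly admissible at $u$. Then $s:=r_I(u)\ge\Delta(u)/\sqrt\kappa>0$ by (9). The function $r_I$ is the composition of $r$ with a linear map of norm at most $\sqrt\kappa$. By Lemma 3.1, it is smooth and positive near $u$ and has order $1$ at scale $s$. The product formula for $T_I$ in (10) is valid in a whole neighbourhood of $u$, because one of its factors vanishes wherever $I$ is not admissible. Hence $T_I$ is smooth near $u$.

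Consider a factor $\chi\circ f$ with $f=2\kappa^2(c_i-c_j)/r_I$. If $f(u)\notin[0,1]$, this factor is locally constant. Otherwise $|c_i-c_j|\le s$ at $u$, so $c_i-c_j$ has order $1$ and $f$ has order $0$ at scale $s$. In both cases the factor has order $0$. Therefore $T_I$ has order $-2$ at scale $s$. Since $s\ge\Delta(u)/\sqrt\kappa$, it also has order $-2$ at scale $\Delta(u)$.

Consequently, $G$ is smooth near $u$ and has order $-2$ at scale $\Delta(u)$. By Lemma 2.5, $G(u)\ge(2\kappa\Delta(u))^{-2}$. So $\psi^q=G^{-q}$ has order $2q$ at this scale, which is (15). □

We can now prove the main result. It involves no constraint qualification.

**Theorem 3.3** *Suppose that Assumption* 1.1 *holds.*

(a) *$\Phi$ is continuously differentiable on $\mathbb R^n$.*

(b) *If the second derivatives of all $\theta_\nu$ and $g_i^\nu$ are locally Lipschitz, then $\nabla\Phi$ is locally Lipschitz.*

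(c) *If all $\theta_\nu$ and $g_i^\nu$ are $C^3$, then $\Phi$ is an $SC^1$ function.*

(d) *If all $\theta_\nu$ and $g_i^\nu$ are $C^{p+1}$ for an integer $p\ge1$, and $q>p/2$, then $\sum_\nu\psi_\nu(u^\nu(\cdot))^q$ is a $C^p$ function with the same zeros as $\Phi$.*

*Proof* We first establish the corresponding properties of $\psi$.

*Step 1: $\psi^q$ is $C^p$ on $U$ if $2q>p$.* For $h\le p$, extend $D^h(\psi^q)$ from $U\setminus Z$ to $U$ by zero. By (15), these extensions are continuous. Let $h<p$ and $u'\in Z$. Since $\Delta(u)\le\|u-u'\|$ and $2q-h>1$, the $h$-th extension is $o(\|u-u'\|)$ as $u\to u'$. So it is differentiable at $u'$ with derivative zero. Hence the derivative of the $h$-th extension is the $(h+1)$-st extension on all of $U$. In particular, $\psi$ is $C^1$.

*Step 2: $\nabla\psi$ is globally Lipschitz.* Let $u_1,u_2\in U$. If the segment joining them misses $Z$, then (15) with $q=1$, $h=2$ gives $\|\nabla\psi(u_1)-\nabla\psi(u_2)\|\le C\|u_1-u_2\|$. If it contains a point $u'\in Z$, then (15) with $q=h=1$ gives
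$$\|\nabla\psi(u_1)-\nabla\psi(u_2)\|\le C\big(\|u_1-u'\|+\|u_2-u'\|\big)=C\|u_1-u_2\|.$$

*Step 3: $\nabla\psi$ is semismooth.* The set $Z$ and the functions $r_I$ are semialgebraic, by (3) and (6). Hence $\psi$ and $\nabla\psi$ are definable in the real field with exponentiation, which is an o-minimal structure [22]. A locally Lipschitz mapping that is definable in an o-minimal structure is semismooth [2].

*Step 4: Composition.* Under Assumption 1.1, the mappings $u^\nu$ are $C^1$. By Step 1, $\Phi$ is $C^1$ with
$$\nabla\Phi(x)=\sum_{\nu=1}^NDu^\nu(x)^T\,\nabla\psi_\nu(u^\nu(x)).$$
This proves (a), and (b) follows from Step 2. In case (c), $Du^\nu$ is $C^1$. Sums, products and compositions of semismooth mappings are semismooth [10, Sect. 7.4], so Step 3 applies. In case (d), $u^\nu$ is $C^p$, and Step 1 applies. □

Together with Theorem 2.6, this gives the announced improvement of [6, Corollary 4.5].

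**Corollary 3.4** *Suppose that Assumption* 1.1 *holds and that the weak Slater condition holds at every zero of $\Phi$. Then* (11) *is a continuously differentiable unconstrained problem whose minimizers with value zero are precisely the solutions of the GNEP.*

## 4 Comparison with the nonsmooth reformulation

A merit function can often be smoothed by taking a high power, but this destroys its growth. We show that $\Phi$ does not gain its smoothness in this way. In this section the GNEP is jointly convex.

We recall the construction from [6]. For $\alpha>0$, let $\bar y^\nu_\alpha(x)$ be the unique solution of

$$\min_y\ \theta_\nu(y,x^{-\nu})+\frac\alpha2\|y-x^\nu\|^2\quad\text{s.t.}\quad g\big(y,(P_X[x])^{-\nu}\big)\le0 .\tag{16}$$

Let $\bar V_\alpha(x)$ be the sum over $\nu$ of the differences between $\theta_\nu(x)$ and the optimal value of (16). For fixed $0<\alpha<\beta$, put $\bar V_{\alpha\beta}:=\bar V_\alpha-\bar V_\beta$. By [6, Lemma 2.4],

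$$\frac{\beta-\alpha}2\|x-\bar y_\beta(x)\|^2\le\bar V_{\alpha\beta}(x)\le\frac{\beta-\alpha}2\|x-\bar y_\alpha(x)\|^2 .\tag{17}$$

The next lemma is a quantitative form of an argument in the proof of [6, Theorem 2.5].

**Lemma 4.1** *For all $x\in\mathbb R^n$ and $y\in\Omega(P_X[x])$, we have $\|x-P_X[x]\|\le\|x-y\|$.*

*Proof* Let $z:=P_X[x]$. Since $(y^\nu,z^{-\nu})\in X$, the projection inequality gives $(x^\nu-z^\nu)^T(y^\nu-z^\nu)\le0$. Summation yields $(x-z)^T(y-z)\le0$, and hence $\|x-y\|^2\ge\|x-z\|^2$. □

One of the two estimates below needs the following regularity conditions at a solution $x^*$.

**Assumption 4.2** For every player $\nu$:

(a) there is a $\hat y$ with $g(\hat y,x^{*,-\nu})<0$;

(b) for every set $I$ of constraints active at $x^*$, the family $(\nabla_{x^\nu}g_i(x))_{i\in I}$ has constant rank for all $x$ near $x^*$.

Part (a) is the Slater condition of [6]. Part (b) is the CRCQ in Janin's form [16]; in [6], constant rank is required only along the solutions of (16). We use the following special case of a result of Ralph and Dempe [19].

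**Theorem 4.3** *Consider the program $\min_yf(y,\xi)$ s.t. $h(y,\xi)\le0$ with $C^2$ data, and let $y^*$ be a KKT point for the parameter $\xi^*$. Suppose that the Mangasarian–Fromovitz condition holds at $y^*$ and that, for every multiplier, the Hessian of the Lagrangian with respect to $y$ is positive definite. Suppose also that every subfamily of the gradients $\nabla_yh_i$ of the active constraints has constant rank near $(y^*,\xi^*)$. Then there is a Lipschitz function $y(\cdot)$, defined near $\xi^*$, such that $y(\xi^*)=y^*$ and $y(\xi)$ is a local solution for the parameter $\xi$.*

**Theorem 4.4** *Let the GNEP be jointly convex, and suppose that Assumption* 1.1 *holds.*

(a) *On every bounded set, $\Phi\le C\,\bar V_{\alpha\beta}$ for some constant $C$.*

(b) *If $x^*\in S$ satisfies Assumption* 4.2, *then $\bar V_{\alpha\beta}\le C\,\Phi$ in a neighbourhood of $x^*$, for some constant $C$.*

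*Proof* We write $z:=P_X[x]$, and $C$ denotes varying constants independent of $x$.

(a) Let $y:=\bar y_\beta(x)$, and let $\varphi$ be the objective of (16) with parameter $\beta$. Since $z^\nu$ is feasible for (16), strong convexity gives $\|y^\nu-z^\nu\|\le\|\nabla\varphi(z^\nu)\|/\beta$. So $y$ stays bounded when $x$ does. By Lemma 2.1(a), the point
$$\tilde u:=\Big(\nabla_{x^\nu}\theta_\nu(y^\nu,x^{-\nu})+\beta(y^\nu-x^\nu),\ \big(\nabla_{x^\nu}g_i(y^\nu,z^{-\nu})\big)_{i\notin L_\nu},\ g(y^\nu,z^{-\nu})\Big)$$
belongs to $Z_\nu$. The functions occurring here are Lipschitz on bounded sets. By Lemma 4.1,
$$\Delta_\nu(u^\nu(x))\le\|u^\nu(x)-\tilde u\|_\infty\le C(\|x-y\|+\|x-z\|)\le2C\|x-y\|.$$
The assertion follows from Lemma 2.5 and (17).

(b) Fix $\nu$. Write $(a,c):=u^\nu(x)$, $t:=\Delta_\nu(u^\nu(x))$ and $I:=I(t)$. Note that $t\to0$ as $x\to x^*$. Choose $\gamma>0$ such that $g_i(\hat y,x^{-\nu})\le-2\gamma$ for all $i$ and all $x$ near $x^*$.

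*Step 1: Approximate multipliers.* By Lemma 2.2(b), we have $|c_i|\le t$ for $i\in I$, and there is a $\mu\ge0$, supported on $I\cup\{0\}$, with
$$\sum_{i\in K}\mu_i=1,\qquad\Big\|\sum_i\mu_ia_i\Big\|\le t .$$
Put $d:=\hat y-x^\nu$, and let $x$ be so close to $x^*$ that $t\le\gamma$ and $t\|d\|\le\gamma/2$. Convexity gives $a_i^Td\le-2\gamma-c_i\le-\gamma$ for $i\in I$. Since $\sum_{i\in I}\mu_i\ge1-\mu_0$, we get
$$-\frac\gamma2\le\sum_i\mu_ia_i^Td\le\mu_0\|a_0\|\|d\|-\gamma(1-\mu_0).$$
Thus $\mu_0$ is bounded away from zero, uniformly for $x$ near $x^*$. Define
$$v:=\frac1{\mu_0}\sum_i\mu_ia_i,\qquad w_i:=c_i\ \ (i\in I),\qquad w_i:=0\ \ (i\notin I).$$
Then $\|v\|+\|w\|\le Ct$.

*Step 2: Distance from $X$.* Let $\hat x:=(\hat y,x^{*,-\nu})$. We have $g_i(x)\le t$ and $g_i(\hat x)\le-2\gamma$ for all $i$. By convexity, $x+\frac t{t+2\gamma}(\hat x-x)\in X$. Hence $\|x-z\|\le Ct$.

*Step 3: Sensitivity.* For a parameter $\xi=(x',z',v',w')$, consider the strongly convex program
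$$\min_y\ \theta_\nu(y,x'^{\,-\nu})+\frac\alpha2\|y-x'^{\,\nu}\|^2-v'^{\,T}y\quad\text{s.t.}\quad g(y,z'^{\,-\nu})\le w'.$$
For $\xi^*=(x^*,x^*,0,0)$, its solution is $x^{*,\nu}$. Assumption 4.2(a) implies the Mangasarian–Fromovitz condition, and Assumption 4.2(b) gives the rank condition. The Hessian of the Lagrangian is at least $\alpha\,\mathrm{Id}$. By Theorem 4.3 and strong convexity, the unique global solution $y(\xi)$ is Lipschitz near $\xi^*$.

By definition, $\bar y_\alpha^\nu(x)=y(x,z,0,0)$. On the other hand, $x^\nu$ is a KKT point for the parameter $(x,x,v,w)$, with multipliers $\mu_i/\mu_0$. So $x^\nu=y(x,x,v,w)$, and
$$\|x^\nu-\bar y_\alpha^\nu(x)\|\le C(\|x-z\|+\|v\|+\|w\|)\le Ct .$$
We square this inequality, sum over $\nu$, and apply (17) and Lemma 2.5. □

**Corollary 4.5** *Under the assumptions of Theorem* 4.4(b), *a local error bound $\operatorname{dist}(x,S)\le C\,\bar V_{\alpha\beta}(x)^{s}$ with $s>0$ holds near $x^*$ if and only if such a bound, with the same exponent, holds for $\Phi$.*

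## 5 Limits of smooth reformulations

We first show that a function with the growth established in Theorem 4.4(b) cannot be twice differentiable in general.

**Example 5.1** Consider the game from [9], which is also [6, Example 5.1]:
$$\theta_1(x)=(x_1-1)^2,\qquad\theta_2(x)=(x_2-\tfrac12)^2,\qquad X=\{x\mid x_1+x_2\le1\}.$$
Assumption 4.2 holds at every solution, and $x(t):=(1+t,-t)$ is a solution for $t\in[-\frac12,0]$. For $t>0$, we have $\bar y^1_\beta(x(t))=1+\beta t/(2+\beta)$, so (17) gives
$$\bar V_{\alpha\beta}(x(t))\ge\frac{2(\beta-\alpha)}{(2+\beta)^2}\,t^2 .$$
Let $W$ be any function that vanishes on $S$ and satisfies $\bar V_{\alpha\beta}\le CW$ near $(1,0)$. If $W$ were twice differentiable at $(1,0)$, then $W(x(t))=0$ for small $t\le0$ would imply $W(x(t))=o(t^2)$, a contradiction.

The next example shows that Corollary 3.4 needs some hypothesis, whatever objective function is chosen.

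**Example 5.2** Let player 1 minimize $x_1$ subject to $x_1\ge-1$ and $x_1x_2^2\ge0$. Let player 2 have zero cost and no constraints. Then $(0,x_2)$ is a solution for every $x_2\ne0$, but $(0,0)$ is not. So $S$ is not the zero set of any continuous function.

When the weak Slater condition fails, $\Phi$ may have zeros outside $S$. These zeros cannot be distinguished from solutions by first-order information.

**Proposition 5.3**

(a) *Let $\Phi(x^*)=0$ and $\varepsilon>0$. Then $x^*$ solves the game in which each $g_i^\nu$ with $i\notin L_\nu$ is replaced by $g_i^\nu(x)+\varepsilon\|x^\nu-x^{*,\nu}\|^2$.*

(b) *Let $\omega:U\to[0,\infty)$ have a locally Lipschitz gradient, and suppose that $\omega$ vanishes at the data of every solution of every program* (2). *Then $\omega\le C\psi$ on every bounded set, for some constant $C$.*

*Proof* (a) The modified game has the same sets $L_\nu$ and the same data $u^\nu(x^*)$. Its constraints outside $L_\nu$ are strictly convex in $x^\nu$, so Corollary 2.7 applies.

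(b) Any $u\in Z$ is the data at $y=0$ of the program
$$\min_y\ a_0^Ty\quad\text{s.t.}\quad c_i+a_i^Ty+\|y\|^2\le0\ \ (i\in[m]\setminus L),\qquad c_j+b_j^Ty\le0\ \ (j\in L).$$
By Corollary 2.7 with $N=1$, the point $y=0$ solves this program. Hence $\omega$ vanishes on $Z$, and so does $\nabla\omega$ because $\omega\ge0$. Taylor's formula at a nearest point of $Z$ gives $\omega\le C\Delta^2$ on bounded sets. Now apply Lemma 2.5. □

Consider any rule that assigns to each player convex game a merit function vanishing on its solutions. Suppose that the value at a point is determined by the values and first derivatives of $\theta_\nu$ and $g^\nu$ at that point, or that it is continuous in the above perturbation as $\varepsilon\downarrow0$. By part (a), this merit function vanishes at every zero of $\Phi$. In this sense the zero set of $\Phi$ is minimal. Part (b) says that the growth of $\psi$ is maximal among first-order merit functions with a Lipschitz gradient.

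Finally, Dreves and Kanzow ask for a condition under which all Clarke stationary points of $\bar V_{\alpha\beta}$ are solutions [6, Sect. 4]. For gap functions of quasi-equilibrium problems, results of this type hold under monotonicity assumptions that also involve the constraints [1]. Strong monotonicity of the mapping $(\nabla_{x^\nu}\theta_\nu)_\nu$ is not enough, and no other choice of a locally Lipschitz merit function with bounded level sets can change this.

**Proposition 5.4** *Consider Harker's game* [13], *with*
$$\theta_1(x)=x_1^2+\tfrac83x_1x_2-34x_1,\qquad\theta_2(x)=x_2^2+\tfrac54x_1x_2-24.25\,x_2$$
*and $X=\{x\in[0,10]^2\mid x_1+x_2\le15\}$. The mapping $(\nabla_{x^\nu}\theta_\nu)_\nu$ is strongly monotone. Nevertheless, every locally Lipschitz function $W:\mathbb R^2\to[0,\infty)$ with bounded level sets and zero set $S$ has a Clarke stationary point outside $S$. This applies to both $\bar V_{\alpha\beta}$ and $\Phi$.*

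*Proof* The symmetric part of the Jacobian has diagonal entries $2$ and off-diagonal entries $47/24<2$, so it is positive definite. The solution set is
$$S=\{(5,9)\}\cup\{(t,15-t)\mid9\le t\le10\},$$
see [6, Example 5.2]. Hence $W$ has a positive minimum $\sigma$ on the unit circle around $(5,9)$. This circle separates the two zeros $(5,9)$ and $(10,5)$, and bounded level sets imply the Palais–Smale condition. In this situation, Chang's mountain pass theorem for locally Lipschitz functions [3] yields a point $x$ with $0\in\partial W(x)$ and $W(x)\ge\sigma$.

The function $\Phi$ has the required properties by Theorem 2.6(c), Corollary 2.7 and Theorem 3.3. The zero set of $\bar V_{\alpha\beta}$ is $S$ by [6, Theorem 2.5], and its level sets are bounded by (17) and Lemma 4.1. It is locally Lipschitz because $\bar y_\alpha^\nu(x)$ and $\bar y_\beta^\nu(x)$ are projections of affine functions of $x$ onto the interval $[0,\min\{10,\,15-(P_X[x])^{-\nu}\}]$. □

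## 6 Final remarks

Player convex GNEPs with $C^2$ data admit an explicit unconstrained reformulation in the original variables whose objective is continuously differentiable without any constraint qualification. Under a weak Slater condition, its zeros are exactly the solutions. The function $\psi$ plays the role that the squared Fischer–Burmeister function [12] plays for KKT systems (see also [8]), but it needs no multipliers.

Three limitations remain. First, the function $\bar V_{\alpha\beta}$ characterizes $S$ for jointly convex games even without a Slater condition, and [6, Theorem 4.4] assumes continuity of $\bar y_\alpha$, for which the Slater condition is only sufficient. For games that violate the weak Slater condition, $\Phi$ is still smooth, but it may have the additional zeros described in Proposition 5.3. Second, Proposition 5.4 shows that a descent method for (11) can stop at a point which is not a solution. Third, we have not tested the reformulation numerically. Its combination with quasi-Newton methods, or with Newton methods for $SC^1$ functions [18], is a natural subject for further work.
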